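\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A Square-Root Batch Threshold for Adversarial Estimation of Bounded-Degree Precision Matrices in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many observations an adversary must treat jointly for the exact min-max Gaussian likelihood to learn a sparse precision matrix. The $n$ observations in $\R^d$ are split into batches of size $b$, and the adversary replaces each batch by a distribution from an arbitrary set that depends on the data only through that batch. For precision matrices with bounded degree and eigenvalues in $[1/2,2]$, and for $n\le d^{1-\alpha}$ with fixed $\alpha>0$, the best achievable worst-case risk is of order $\min\{1,\ \log d/n+(\log d/b)^2\}$, in both squared spectral norm and normalized Stein loss. Hence, when $n\gg\log d$, batches of order $\sqrt{n\log d}$ are necessary and sufficient for the minimax rate, with no incoherence condition. The upper bound is an existence result that uses randomized perturbations and a shared random seed, and we do not claim that it is computationally efficient. We also show that feature-wise norm balls, which yield the lasso in regression, are inconsistent for every choice of radii when $n=o(d)$.
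\end{abstract}

\section{Introduction}\label{sec:intro}

The zeros of a Gaussian precision matrix describe the conditional independence graph of the variables. When this graph is sparse, the matrix can be estimated from a number of observations that is only logarithmic in the dimension \citep{ravikumar,clime}.

Let $\bm x^1,\dots,\bm x^n$ be independent draws from $\mathcal N(\bm 0,\Sigma)$ in $\R^d$, and let $\Theta=\Sigma^{-1}$. \citet{xie} proposes to estimate $\Theta$ by adversarial training of the likelihood:
\begin{equation}\label{eq:xie}
\inf_{C\succ0}\Big\{-\log\det C+\frac1n\sum_{i=1}^n\max_{\|\bm\Delta\|\le\delta}(\bm x^i+\bm\Delta)^\top C(\bm x^i+\bm\Delta)\Big\}.
\end{equation}
That paper studies the statistical behavior of \eqref{eq:xie} for fixed $d$. Its high-dimensional guarantee concerns a weighted $\ell_1$ surrogate and requires an incoherence condition. It closes by asking about feature-wise perturbations, which act across observations and produce the lasso in linear regression \citep{xu}.

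Behind this is a more basic question. Can an exact min-max likelihood learn a sparse precision matrix when $n\ll d$, and how many observations must the adversary treat jointly for it to do so?

We first show that feature-wise norm balls do not suffice. For every data set and all radii, the estimated partial correlations along a perfect matching have average magnitude at most $6\sqrt{n/d}$.

We then remove all restrictions on the geometry and keep only a restriction on the coupling. Split the data into $N=n/b$ batches $X^1,\dots,X^N$ of size $b$, and consider
\begin{equation}\label{eq:batch}
\inf_{C\succ0}\Big\{-\log\det C+\frac1N\sum_{a=1}^N\ \sup_{Q\in\mathcal Q_a(X^a)}\E_{\bm y\sim Q}[\bm y^\top C\bm y]\Big\},
\end{equation}
where $\mathcal Q_a(X^a)$ is any set of distributions built from the $a$-th batch. Problem \eqref{eq:xie} is a special case with $b=1$. Suppose that $\Theta$ has bounded degree and eigenvalues in $[1/2,2]$, and that $n\le d^{1-\alpha}$ for a fixed $\alpha>0$. Our main result, Theorem~\ref{thm:main}, states that the smallest worst-case risk over all choices of these sets is of order
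\begin{equation}\label{eq:rate}
\min\Big\{1,\ \frac{\log d}{n}+\Big(\frac{\log d}{b}\Big)^2\Big\}.
\end{equation}
The first term in the sum is the minimax risk of the whole sample. The second is the \emph{square} of the minimax risk of one batch. The critical batch size is therefore $\sqrt{n\log d}$.

The lower bound holds for deterministic and randomized perturbations alike. The upper bound needs no incoherence condition. It uses randomized perturbations, a shared random seed, and sets $\mathcal Q_a$ that may be exponentially large, so it identifies the statistical limit of the framework and is not a practical algorithm.

\subsection{Related Work}

\textit{\textbf{Adversarial Training}}:

In linear regression, worst-case perturbation of the data is a known source of sparsity. This holds for feature-wise perturbations \citep{xu}, for Wasserstein balls \citep{blanchet}, and for sample-wise $\ell_\infty$-perturbations \citep{ribeiro,xiehuo}. For the Gaussian likelihood, the Wasserstein ball of \citet{nguyen} shrinks eigenvalues and gives a dense estimator. \citet{cisneros} obtain the graphical lasso by transporting $\bm x\bm x^\top$ within the space of all symmetric matrices. The transported matrices may be indefinite, so they need not come from any perturbation of the data, and that formulation lies outside \eqref{eq:batch}. We know of no published minimax analysis of \eqref{eq:batch}.

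\medskip
\noindent\textit{\textbf{Precision Matrix Estimation}}:

The entrywise guarantees of \citet{ravikumar} and \citet{xie} rely on incoherence. Column-wise methods avoid it and attain optimal rates \citep{clime,caizhou}, and our construction borrows the constraint of \citet{clime}.

Upper bounds with the shape of \eqref{eq:rate} are familiar from distributed estimation, where one averages local estimators \citep{zdw} or averages and thresholds debiased ones \citep{lee,arroyo}. Those procedures are not min-max likelihoods, and their second term bounds the bias of a particular local estimator. Here it is a lower bound for a whole class of methods. In this respect our result is closer to the lower bounds for classes of penalized regression estimators of \citet{zwj} and \citet{celentano}.

Our lower bound uses the projection inequality of \citet{hajek} and a spectral gap estimate by path coupling \citep{bubley,chen}. Our upper bound prescribes the solution for each typical data set and then builds convex losses for which it is optimal. This idea comes from work on cyclic monotonicity and implementability \citep{rockafellar,afriat,rochet}.

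\subsection{Notations and Definitions}

We write $\ip AB=\tr(A^\top B)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|A\|_{\max}$ is the largest absolute entry. The symbols $\preceq$ and $\odot$ stand for the Loewner order and the entrywise product. For a random matrix, $\Var(A)=\E\|A-\E A\|_F^2$. The relation $\lesssim$ hides a universal constant. The data matrix $X\in\R^{n\times d}$ has rows $\bm x^i$.

For an integer $s\ge2$, let $\mathcal S(s)$ be the set of symmetric $d\times d$ matrices $\Theta$ with $\frac12I\preceq\Theta\preceq2I$ and at most $s$ nonzero entries per row, the diagonal included. We use two losses:
\[
L_\op=\|\hC-\Theta\|_\op^2,\qquad
L_\St=\frac1d\Big\{\tr(\Theta\hC^{-1})-\log\det(\Theta\hC^{-1})-d\Big\}.
\]

\subsection{Organization of this Paper}

Section~\ref{sec:feature} treats feature-wise perturbations. Section~\ref{sec:batch} gives the lower and upper bounds for batch-wise perturbations, and Section~\ref{sec:main} combines them. Section~\ref{sec:dis} lists what remains open. The proofs are in the appendix.

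\section{Feature-wise Perturbed Precision Matrix Estimation}\label{sec:feature}

In this section, the adversary adds to the whole data matrix an element of a set $\mathcal K\subset\R^{n\times d}$:
\begin{equation}\label{eq:additive}
\inf_{C\succ0}\Big\{-\log\det C+\max_{\Delta\in\mathcal K}\frac1n\tr\big((X+\Delta)C(X+\Delta)^\top\big)\Big\}.
\end{equation}
Feature-wise perturbation corresponds to bounding some norm of the $j$-th column of $\Delta$ by $\delta_j>0$, for each $j$.

\begin{theorem}[Collapse under Additive Perturbations]\label{thm:collapse}
Let $n\le d$. Suppose that $\mathcal K$ is compact, that $\mathcal K=-\mathcal K$, and that the rows of its elements span $\R^d$. Let $\hC$ solve \eqref{eq:additive}, and let $C_0$ solve the same problem with $X=0$. Then, for every $X$,
\[
\big\|C_0^{-1/2}\hC C_0^{-1/2}-I\big\|_*\le3\sqrt{nd}.
\]
If $\mathcal K$ is also invariant under sign changes of individual columns, then every set $M$ of disjoint pairs of coordinates satisfies
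\[
\sum_{\{j,k\}\in M}\frac{|\hC_{jk}|}{(\hC_{jj}\hC_{kk})^{1/2}}\le3\sqrt{nd}.
\]
\end{theorem}

The second statement covers all feature-wise norm balls and all sample-wise $\ell_p$-balls. It is deterministic, so the radii may be chosen from the data. Suppose that the variables form $d/2$ independent pairs with unit variances and correlation $1/2$. Then the true partial correlations equal $1/2$, while the estimated ones have average magnitude at most $6\sqrt{n/d}$. These estimators are thus inconsistent, even entrywise, when $n=o(d)$.

\section{Batch-wise Perturbed Precision Matrix Estimation}\label{sec:batch}

In this section, the shape of the perturbation may adapt to the batch on which it acts.

Let $b$ divide $n$. A \emph{rule with batch size $b$} assigns to each index $a$ and each batch $X^a\in\R^{b\times d}$ a nonempty set $\mathcal Q_a(X^a)$ of distributions on $\R^d$ with finite second moments. The rule may depend on $(n,d,s,b)$ and on a random seed that is shared by all batches and independent of the data. We write
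\[
\ell_a(C)=\sup_{Q\in\mathcal Q_a(X^a)}\E_{\bm y\sim Q}[\bm y^\top C\bm y],
\]
and we assume that this is jointly measurable in $C$, $X^a$ and the seed. The estimator $\hC$ is the minimizer in \eqref{eq:batch}. If there is no minimizer with finite value, both losses are set to $+\infty$. A deterministic adversary is the case in which each $Q$ is the empirical distribution of a perturbed batch.

\subsection{Lower Bound}

\begin{theorem}[Lower Bound for Every Rule]\label{thm:lower}
There are universal constants $c,c_0>0$ such that, if $n\le c_0d$, then every rule with batch size $b$ and either loss $L\in\{L_\op,L_\St\}$ satisfy
\[
\sup_{\Theta\in\mathcal S(2)}\E L\ \ge\ c\,\min\Big\{1,\ \frac{\log d}{n}+\Big(\frac{\log(d/n)}{b}\Big)^2\Big\}.
\]
\end{theorem}

The square arises as follows. Take a random matching whose edges have strength $\rho$, with $\rho^2$ of order $\log(d/n)/b$. One batch reveals almost nothing about where the edges are. By convexity, replacing $\hC$ by $\E[\hC\mid X^a]$ does not increase $\ell_a$ on average. This replacement erases the edges, which raises the log-determinant by order $\rho^2d$. The conditional means differ from batch to batch, but every $\ell_a$ is monotone in the Loewner order, so we may pass to a matrix lying below all of them. For an estimator with risk $\varepsilon^2$, the main cost of this step is of order $\varepsilon d$. Optimality of $\hC$ then forces $\varepsilon\gtrsim\rho^2$.

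\subsection{High-dimensional Consistency}

The next theorem shows that this cost is the only obstruction.

\begin{theorem}[Convergence Rate]\label{thm:upper}
There are universal constants $K_0,K$ such that, if $n\le d/1000$ and $b\ge K_0s\log d$, then some rule with batch size $b$ has the following properties. Each $\mathcal Q_a(X^a)$ consists of the empirical distribution of $X^a$ and finitely many centered Gaussian distributions. For every $\Theta\in\mathcal S(s)$,
\[
L_\op\le K\Big\{\frac{s^2\log d}{n}+\Big(\frac{s\log d}{b}\Big)^2\Big\},\qquad
L_\St\le K\Big\{\frac{s\log d}{n}+\Big(\frac{s\log d}{b}\Big)^2\Big\},
\]
both in expectation and with probability at least $1-d^{-10}$ over the data and the seed.
\end{theorem}

Since $\|\cdot\|_{\max}\le\|\cdot\|_\op$, we obtain the following consequence.

\begin{corollary}[Model Selection after Thresholding]\label{cor:select}
In Theorem~\ref{thm:upper}, suppose also that $b\ge\sqrt{n\log d}$, and let $\tau=s\sqrt{2K\log d/n}$. If all nonzero entries of $\Theta$ exceed $2\tau$ in magnitude, then deleting the entries of $\hC$ of magnitude at most $\tau$ recovers the sign pattern of $\Theta$ with probability at least $1-d^{-10}$.
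\end{corollary}

We outline the construction. Let $\Phi$ be a good estimator based on the whole sample. Batch $a$ cannot compute $\Phi$, but it can offer the adversary one distribution for every plausible completion of the data set. Offering $\mathcal N(\bm 0,\Phi^{-1})$ does not work. The adversary prefers a distribution that fits badly, and a wrong completion may gain as much as order $sd\log d/b$.

We therefore encode each batch, by an error-correcting code, in a low-rank matrix $P_a\succeq0$. With $P=\sum_aP_a$, the offered covariance and the intended solution are
\[
S_a=C^{-1}+\eta(NP_a-P),\qquad C\approx\Phi-vJ,
\]
where $\eta$ is a constant and $J$ is the part of $P$ that carries the codewords. The corrections $NP_a-P$ sum to zero. If a completion is wrong in a fraction $f$ of the batches, then it loses order $fvd$ through the code and gains at most order $fsd\log d/b$ through the misfit. An amplitude $v$ of order $s\log d/b$ thus makes the true completion the adversary's best choice in every batch.

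\begin{remark}
The perturbations in Theorem~\ref{thm:upper} are large, and this is unavoidable. Let $\Pi$ project onto the orthogonal complement of the observations. If $\hC\preceq3I$, then Lemma~\ref{lem:opt} gives $N^{-1}\sum_a\ell_a(\Pi)\ge(d-n)/3$. For $n\le d/2$, an accurate rule must therefore allow displacements of Euclidean size of order $\sqrt d$.
\end{remark}

\section{Minimax Rate and Critical Batch Size}\label{sec:main}

This section combines the two bounds.

\begin{theorem}[Minimax Rate]\label{thm:main}
Fix $s\ge2$ and $\alpha\in(0,1)$. Let $d$ be large enough in terms of $\alpha$, let $n\le d^{1-\alpha}$, and let $b$ divide $n$. For either loss $L\in\{L_\op,L_\St\}$,
\[
\inf_{\text{rules with batch size }b}\ \ \sup_{\Theta\in\mathcal S(s)}\E L\ \asymp\ \min\Big\{1,\ \frac{\log d}{n}+\Big(\frac{\log d}{b}\Big)^2\Big\},
\]
with constants that depend only on $s$ and $\alpha$.
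\end{theorem}

The proof also shows that no estimator of any kind has worst-case risk of smaller order than $\min\{1,\log d/n\}$. Consequently, in the setting of Theorem~\ref{thm:main} with $n/\log d\to\infty$, uniform consistency is achievable if and only if $b/\log d\to\infty$. The unrestricted minimax rate is achievable if and only if $b$ is at least of order $\sqrt{n\log d}$. Table~\ref{tab} summarizes the three regimes.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
\hline
Order of $b$ & Best risk & Behavior\\
\hline
at most $\log d$ & $1$ & inconsistent\\
between $\log d$ and $\sqrt{n\log d}$ & $(\log d/b)^2$ & limited by the batch size\\
at least $\sqrt{n\log d}$ & $\log d/n$ & minimax optimal\\
\hline
\end{tabular}
\caption{Best risk of problem \eqref{eq:batch} for fixed $s$ and $\log d\ll n\le d^{1-\alpha}$}
\label{tab}
\end{table}

\section{Discussion}\label{sec:dis}

Our two bounds match for bounded degree and $n\le d^{1-\alpha}$. They can differ by logarithmic factors when $n$ is close to $d$, and by powers of $s$ when the degree grows. We have not treated $n>d$.

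The rule in Theorem~\ref{thm:upper} leaves three further questions. We do not know whether the same batch size suffices when the inner maximization must be solvable in polynomial time, when the perturbations must be deterministic, or when $\hC$ must have exact zeros without thresholding. Theorem~\ref{thm:lower} applies in all three cases.

\appendix

\section{Proof of Theorem \ref{thm:collapse}}

The following lemma is used throughout the appendix. It applies to \eqref{eq:additive}, and to \eqref{eq:batch} with $F=N^{-1}\sum_a\ell_a$.

\begin{lemma}[Optimality Conditions]\label{lem:opt}
Let $F(C)=\sup_{S\in\mathcal U}\ip SC$ for a nonempty set $\mathcal U$ of positive semidefinite matrices. Suppose that $\hC$ minimizes $-\log\det C+F(C)$ with finite value. Then $F(\hC)=d$, and $\ip{\hC^{-1}}B\le F(B)$ for every symmetric $B$.
\end{lemma}

\begin{proof}
The function $t\mapsto-d\log t+tF(\hC)$ is minimized at $t=1$, which gives the first claim. For small $t>0$, optimality and sublinearity give $\log\det(\hC+tB)-\log\det\hC\le tF(B)$. Divide by $t$ and let $t\to0$.
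\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Let $F(C)$ be the maximum in \eqref{eq:additive}, and let $F_0(C)$ be its value for $X=0$. Averaging over $\pm\Delta$ shows that $F\ge F_0$ on the positive semidefinite cone. By the spanning condition, $F_0$ dominates a positive multiple of the trace there. Both minimizers therefore exist, and they are unique by strict convexity.

Let $W=C_0^{-1/2}\hC C_0^{-1/2}$, and let $\Pi$ be the orthogonal projection onto the kernel of $XC_0^{1/2}$, so that $\tr\Pi\ge d-n$. The matrix $B=C_0^{1/2}\Pi C_0^{1/2}$ satisfies $XB=0$ and $B\preceq C_0$. Lemma~\ref{lem:opt}, applied to $F$ and to $F_0$, gives
\begin{align*}
\tr(W^{-1}\Pi)&=\ip{\hC^{-1}}B\le F(B)=F_0(B)\le F_0(C_0)=d,\\
\tr W&=\ip{C_0^{-1}}{\hC}\le F_0(\hC)\le F(\hC)=d.
\end{align*}
Hence
\[
\|W^{1/2}-W^{-1/2}\Pi\|_F^2=\tr W-2\tr\Pi+\tr(W^{-1}\Pi)\le2n.
\]
Since $W-\Pi=W^{1/2}(W^{1/2}-W^{-1/2}\Pi)$, we obtain $\|W-I\|_*\le\sqrt{2nd}+n\le3\sqrt{nd}$.

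Under sign invariance, uniqueness forces $C_0$ to be diagonal, so $W$ and $\hC$ have the same normalized entries. Let $\lambda_1\ge\lambda_2>0$ be the eigenvalues of the principal submatrix of $W$ on $\{j,k\}$. Then
\[
\frac{|W_{jk}|}{(W_{jj}W_{kk})^{1/2}}\le\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}\le|\lambda_1-1|+|\lambda_2-1|.
\]
The first inequality uses $W_{jj}W_{kk}\le(\lambda_1+\lambda_2)^2/4$. The second is clear if $\lambda_1+\lambda_2\ge1$, and otherwise its right side exceeds one. Finally, the nuclear norms of disjoint principal submatrices of $W-I$ sum to at most $\|W-I\|_*$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let $z=1/(8d)$. Draw a matching $M$ of the complete graph on $\{1,\dots,d\}$ with probability proportional to $z^{|M|}$, and let $A_M$ be its adjacency matrix. For $0<\rho\le1/2$, put $\Sigma=I+\rho A_M$. Then $\Theta\in\mathcal S(2)$, $\Theta\succeq\frac23I$ and $\|\Theta-I\|_\op\le2\rho$. Expectations in this appendix include the draw of $M$. We call an edge \emph{free} if neither endpoint is covered by $M$. We may assume that $d$ is large, since $d\ge1/c_0$.

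We need three lemmas.

\begin{lemma}[Prior Spread]\label{lem:spread}
We have $\rho^2d/20\le\Var(\Theta)\le4\rho^2d$ and $\ip{\E\Sigma}{\E\Theta}\ge d+\rho^2d/80$.
\end{lemma}

\begin{proof}
The probability $q$ that a given edge $e$ lies in $M$ equals $z\,\mathbb P(e\text{ is free})$. Thus $q\le z$, and in turn $q\ge z(1-2dz)=3z/4$. The off-diagonal entries give
\[
\Var(\Theta)\ge d(d-1)\rho^2q(1-q)\ge\rho^2d/20.
\]
The upper bound follows from $\|\Theta-I\|_\op\le2\rho$.

Any positive definite $\Theta,\Theta'\preceq2I$ satisfy, with $\Delta=\Theta'-\Theta$,
\begin{equation}\label{eq:strong}
\ip{\Theta^{-1}-\Theta'^{-1}}{\Delta}=\tr(\Theta^{-1}\Delta\Theta'^{-1}\Delta)\ge\tfrac14\|\Delta\|_F^2.
\end{equation}
Averaging over two independent draws gives $2\ip{\E\Sigma}{\E\Theta}-2d\ge\frac12\Var(\Theta)$.
\end{proof}

\begin{lemma}[Information in One Batch]\label{lem:corr}
Let $X^1$ consist of $b$ observations, and let $\chi=(1-\rho^2)^{-b}-1$. Every scalar or matrix function $m$ of $M$ satisfies
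\[
\Var\big(\E[m(M)\mid X^1]\big)\le\frac{\chi}{6d}\Var\big(m(M)\big).
\]
\end{lemma}

\begin{proof}
Consider the Markov chain that deletes each present edge at rate $1$ and adds each free edge at rate $z$. It is irreducible and reversible for the prior. Let $\mathcal L$ be its generator, and let $g$ be a nonconstant function with $\mathcal Lg=-\lambda g$. After changing the sign of $g$ if needed, choose $M$ and a free edge $e$ such that $\beta=g(M+e)-g(M)>0$ is the largest absolute increment of $g$.

In $\mathcal Lg(M+e)-\mathcal Lg(M)$, deleting and adding $e$ contribute $-(1+z)\beta$. Each move available from both states contributes at most $0$, by the maximality of $\beta$. The remaining moves add to $M$ one of at most $2d$ edges that meet $e$, and each contributes at most $z\beta$. Therefore $-\lambda\beta\le-\beta+\beta/4$, and the spectral gap is at least $3/4$. Equivalently, every function $g$ satisfies
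\begin{equation}\label{eq:poincare}
\Var(g(M))\le\frac{4z}3\,\E\sum_{e\text{ free}}\big(g(M+e)-g(M)\big)^2.
\end{equation}

Now take $g(M)=\E[h(X^1)\mid M]$ for a square-integrable $h$. Fix $M$. For a free edge $e$, let $\Lambda_e$ be the likelihood ratio of $X^1$ under $M+e$ against $M$. It depends only on the two columns indexed by $e$. Adding $e$ preserves the law of each column, so $\Lambda_e$ has conditional mean one given either of them. Uncovered columns are independent under $M$, and distinct edges share at most one endpoint. Hence the variables $\Lambda_e-1$ are orthogonal under $M$. A Gaussian integral shows that each has variance $\chi$. Bessel's inequality gives
\[
\sum_{e\text{ free}}\big(g(M+e)-g(M)\big)^2=\sum_{e\text{ free}}\big(\E[h\,(\Lambda_e-1)\mid M]\big)^2\le\chi\Var(h\mid M).
\]
By \eqref{eq:poincare}, the operator $h\mapsto\E[h\mid M]$ on centered functions has squared norm at most $\chi/(6d)$. Its adjoint $m\mapsto\E[m\mid X^1]$ has the same norm. For matrices, sum over the entries.
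\end{proof}

\begin{lemma}[Common Minorants]\label{lem:minorant}
Let $D,H_1,\dots,H_N$ be symmetric matrices with $D+H_a\succeq0$, and let $U=\sum_a\|H_a\|_F^2$. In each of the following cases there is a symmetric $B\preceq D$ with $B\preceq D+H_a$ for all $a$ and $\tr(D-B)\le24\sqrt{dU}$.
\begin{enumerate}
\item[(i)] If $\frac12I\preceq D\preceq3I$, one can also ensure $B\succeq0$.
\item[(ii)] If $0\preceq D\preceq2I$ and $\|H_a\|_\op\le2$ for all $a$, one can also ensure $\|B\|_\op\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Gamma_a$ be the negative part of $D^{-1/2}H_aD^{-1/2}$. Then $0\preceq\Gamma_a\preceq I$ and $U'=\sum_a\|\Gamma_a\|_F^2\le4U$. Put $R=(\sum_a\Gamma_a^2)^{1/2}$. The square root is operator monotone, so $R\succeq\Gamma_a$. Also $\tr R\le\sqrt{dU'}$.

Let $V$ be the span of all eigenvectors of the matrices $\Gamma_a$ with eigenvalue above $1/2$. Then $\dim V\le\min\{d,4U'\}\le2\sqrt{dU'}$. Define $B'$ by
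\[
\bm y^\top B'\bm y=\max_{\bm w\perp V}\big\{2\bm y^\top\bm w-\bm w^\top(I+2R)\bm w\big\},
\]
so that $0\preceq B'\preceq I$. Let $\Pi_a$ be the spectral projection of $\Gamma_a$ for $[0,1/2]$. Replacing $R$ by $\Gamma_a$ and enlarging $V^\perp$ to the range of $\Pi_a$ gives
\[
B'\preceq\Pi_a(I+2\Gamma_a)^{-1}\preceq I-\Gamma_a,
\]
because $(1+2x)^{-1}\le1-x$ on $[0,1/2]$. Taking for $\bm w$ the projection of $\bm y$ onto $V^\perp$ gives $\tr(I-B')\le\dim V+2\tr R\le8\sqrt{dU}$. Set $B=D^{1/2}B'D^{1/2}$.

(ii) The function $\psi(x)=4\sqrt x/(2+\sqrt x)$ is a composition of operator monotone functions. It satisfies $\psi(x)\le\min\{4,2\sqrt x\}$, and $\psi(x)\ge\sqrt x$ on $[0,4]$. Thus $R=\psi(\sum_aH_a^2)$ satisfies $R\succeq\psi(H_a^2)\succeq-H_a$, $0\preceq R\preceq4I$ and $\tr R\le2\sqrt{dU}$. Set $B=D-R$.
\end{proof}

With these lemmas in hand, we prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
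We bound the risk averaged over the prior, so we may fix the seed. Write $\varepsilon^2=\E L$, and assume that it is finite.

\medskip\noindent\textbf{Step 1: a Frobenius proxy.}

For $L_\op$, put $\Omega=\hC$. For $L_\St$, obtain $\Omega$ from $\hC$ by lowering every eigenvalue above $2$ to $2$. In both cases,
\begin{equation}\label{eq:proxy}
0\preceq\Omega\preceq\hC,\qquad\|\Omega-\Theta\|_F^2\lesssim dL.
\end{equation}
To check this for $L_\St$, let $\varphi(x)=x-1-\log x$, and note that $\varphi(x)\gtrsim\min\{(x-1)^2,|x-1|\}$. Let $(w_j,\bm u_j)$ and $(\sigma_k,\bm v_k)$ be the eigenpairs of $\hC^{-1}$ and $\Sigma$. Then
\begin{align*}
dL_\St&=\sum_{j,k}(\bm u_j^\top\bm v_k)^2\varphi(w_j/\sigma_k),\\
\|\Omega-\Theta\|_F^2&=\sum_{j,k}(\bm u_j^\top\bm v_k)^2\big(\min\{w_j^{-1},2\}-\sigma_k^{-1}\big)^2.
\end{align*}
The last square is at most $\min\{4,16(w_j-\sigma_k)^2\}\lesssim\varphi(w_j/\sigma_k)$, which proves \eqref{eq:proxy}. Applying $|x-1|\lesssim\sqrt{\varphi(x)}+\varphi(x)$ to the eigenvalues of $\Theta^{1/2}\hC^{-1}\Theta^{1/2}$ also gives
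\begin{equation}\label{eq:nuclear}
\|\hC^{-1}-\Sigma\|_*\lesssim d\big(\sqrt{L_\St}+L_\St\big).
\end{equation}

\medskip\noindent\textbf{Step 2: the term $\log d/n$.}

Take $\rho^2=\frac14\min\{1,\log d/n\}$, and apply Lemma~\ref{lem:corr} to the whole sample. Here $\chi\le e^{2n\rho^2}\le d$, so
\[
\E\|\Omega-\Theta\|_F^2\ge\Var(\Theta)-\Var(\E[\Theta\mid X])\ge\tfrac56\Var(\Theta).
\]
Lemma~\ref{lem:spread} and \eqref{eq:proxy} give $\varepsilon^2\gtrsim\min\{1,\log d/n\}$. This step applies to every estimator.

For the remaining steps, we use the prior with $\rho^2=\frac14\min\{1,\log(d/n)/b\}$. It suffices to show that $\varepsilon\gtrsim\rho^2$, so we may assume that $\varepsilon\le\rho^2/2\le1/8$.

\medskip\noindent\textbf{Step 3: disagreement between the batches.}

Define
\[
D=\E\Omega,\qquad H_a=\E[\Omega\mid X^a]-D,\qquad U=\sum_a\|H_a\|_F^2,\qquad m=\E[\Omega\mid M].
\]
Then $H_a=\E[\Omega-m\mid X^a]+(\E[m\mid X^a]-\E m)$. The batches are independent given $M$, so the matrices $\E[\Omega-m\mid M,X^a]$ are projections of $\Omega-m$ onto mutually orthogonal subspaces. With Jensen's inequality, this gives
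\[
\sum_a\E\big\|\E[\Omega-m\mid X^a]\big\|_F^2\le\E\|\Omega-m\|_F^2\le\E\|\Omega-\Theta\|_F^2\lesssim\varepsilon^2d.
\]
For the other term, $\Var(m)\lesssim\rho^2d$ by Lemma~\ref{lem:spread} and \eqref{eq:proxy}. Moreover,
\[
\chi\le e^{2b\rho^2}-1\le2b\rho^2e^{2b\rho^2}\le2b\rho^2\sqrt{d/n},
\]
so $N\chi/d\le2\rho^2\sqrt{n/d}$. Lemma~\ref{lem:corr} now yields $\E U\lesssim(\varepsilon^2+\sqrt{c_0}\,\rho^4)d$, and hence
\begin{equation}\label{eq:U}
\E\sqrt{dU}\lesssim\big(\varepsilon+c_0^{1/4}\rho^2\big)d.
\end{equation}

\medskip\noindent\textbf{Step 4: optimality of $\hC$.}

The function $\ell_a$ is determined by $X^a$. It is a supremum of linear functions that are nondecreasing in the Loewner order. Therefore, whenever $B\preceq D+H_a$,
\[
\ell_a(B)\le\ell_a\big(\E[\Omega\mid X^a]\big)\le\E[\ell_a(\hC)\mid X^a].
\]
Let $\Xi=N^{-1}\sum_a\E[\ell_a(\hC)\mid X^a]$. By Lemma~\ref{lem:opt}, we have $\E\Xi=d$, and $\ip{\hC^{-1}}B\le\Xi$ for every common minorant $B$ of the matrices $D+H_a$.

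For $L_\op$, we have $\|D-\E\Theta\|_\op\le1/8$, so Lemma~\ref{lem:minorant}(i) applies. Using $0\preceq B\preceq3I$ and $\hC^{-1}\succeq\Sigma-\Sigma(\hC-\Theta)\Sigma$, we get
\[
\ip{\hC^{-1}}B\ge\ip\Sigma B-12d\sqrt{L_\op}.
\]
For $L_\St$, Lemma~\ref{lem:minorant}(ii) applies and gives
\[
\ip{\hC^{-1}}B\ge\ip\Sigma B-4\|\hC^{-1}-\Sigma\|_*.
\]
In both cases $\ip\Sigma B\ge\ip\Sigma D-48\sqrt{dU}$. Together with \eqref{eq:nuclear}, these bounds show that, almost surely,
\[
\ip\Sigma D-\Xi\lesssim\sqrt{dU}+d(\sqrt L+L).
\]
Take expectations, and use $\|D-\E\Theta\|_F\lesssim\varepsilon\sqrt d$, Lemma~\ref{lem:spread} and \eqref{eq:U}. The result is
\[
\rho^2\lesssim\varepsilon+c_0^{1/4}\rho^2.
\]
For a small enough universal $c_0$, this gives $\varepsilon\gtrsim\rho^2$. Combining it with Step 2 proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We use three standard facts from \citet[Theorems 6.2.1, 4.4.5 and 5.2.7]{vershynin}.
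\begin{enumerate}
\item[(F1)] If $\bm w$ has independent centered coordinates with universally bounded sub-Gaussian norms, then $|\bm w^\top A\bm w-\E\bm w^\top A\bm w|\lesssim\|A\|_F\sqrt x+\|A\|_\op x$ with probability at least $1-2e^{-x}$.
\item[(F2)] A matrix of independent uniform signs with at most $p$ rows and $p$ columns has spectral norm $\lesssim\sqrt p$ with probability at least $1-2e^{-p}$.
\item[(F3)] If $O$ is uniform on $SO(d)$ and $g$ is $1$-Lipschitz in Frobenius norm, then $|g(O)-\E g(O)|\lesssim\sqrt{x/d}$ with probability at least $1-2e^{-x}$.
\end{enumerate}
Put
\[
u=\frac{sd\log d}{b},\qquad v=\frac{K_1u}{d}.
\]
Then $u/N\ge s\log d$ and $v\le K_1/K_0$. We choose universal constants in the order $\kappa$, $K_1$, $K_0$. The last choice makes $v$ and $u/d$ as small as needed. Until the final step of the proof, the constants hidden in $\lesssim$ do not depend on $K_1$ or $K_0$.

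\medskip\noindent\textbf{Quantization.}
We use subtractive dithering \citep{schuchman}. The seed contains an $n\times d$ matrix $\xi$ with independent entries uniform on $[0,1]$. Define, entrywise, $Z=\lfloor X+\xi\rfloor$ and $Y=Z-\xi+\frac12$. The entries of $Y-X$ are independent, uniform on $[-\frac12,\frac12]$, and independent of $X$. Write $Z^a$ and $Y^a$ for the batches, and set
\[
T_a=\frac1b(Y^a)^\top Y^a-\frac1{12}I,\qquad T=\frac1N\sum_aT_a,\qquad\widehat\Sigma_a=\frac1b(X^a)^\top X^a.
\]
All three have mean $\Sigma$. Let $\mathcal Z$ be the set of integer $b\times d$ matrices with squared Frobenius norm at most $9bd$. Then $|\mathcal Z|\le e^{9bd}(\sum_{k\in\mathbb Z}e^{-k^2})^{bd}\le e^{10bd}$.

\medskip\noindent\textbf{Encoding.}
Let $p=\lfloor d/2\rfloor$ and $r=\lfloor p/N\rfloor$. Then $d/5\le Nr\le p$ and $rp\ge2d^2/(25N)\ge80bd$. Greedy selection and Hoeffding's inequality give at least $e^{rp/8}\ge|\mathcal Z|$ sign matrices of size $r\times p$, any two of which differ in at least a quarter of their entries. Fix an injection $\mathrm{Enc}$ from $\mathcal Z$ into this family.

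The seed also contains independent uniform sign matrices $R_1,\dots,R_N$ of size $r\times p$ and an independent uniform $O\in SO(d)$. For $Z\in\mathcal Z^N$, let
\[
G_a=p^{-1/2}R_a\odot\mathrm{Enc}(Z^a),
\]
and stack these blocks into $G\in\R^{Nr\times p}$. Let $E_a$ be the $a$-th block of $r$ rows of $I_{Nr}$. Padding with zeros up to dimension $d$, define
\[
P_a=O\,[E_a\ \ G_a\ \ 0]^\top[E_a\ \ G_a\ \ 0]\,O^\top\succeq0,
\]
\[
P=\sum_aP_a=O\begin{pmatrix}I&G&0\\G^\top&G^\top G&0\\0&0&0\end{pmatrix}O^\top,\qquad
J=O\begin{pmatrix}0&G&0\\G^\top&0&0\\0&0&0\end{pmatrix}O^\top.
\]
Let $P^\circ=P-(2Nr/d)I$. Since $\|G_a\|_F^2=r$, we have $\tr P_a=\ip{P_a}J=2r$. Thus $P^\circ$ and $NP_a-P$ are traceless, and $\ip{NP_a-P}J=0$.

For a fixed seed, the matrices $T_a$, $T$, $G$, $P_a$, $P$ and $J$ are functions of $Z\in\mathcal Z^N$. Primes will denote their values at another element $Z'$. If $Z$ and $Z'$ differ in a fraction $f$ of the batches, then
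\begin{equation}\label{eq:code}
\ip{P'-P}J=-\tfrac12\|J'-J\|_F^2,\qquad\|J'-J\|_F^2\ge2fNr\ge\tfrac25fd.
\end{equation}
The identity holds because $\ip{P'-P}J=\ip{J'-J}J$ and $\|J'\|_F=\|J\|_F$.

\medskip\noindent\textbf{Tests.}
We say that $\Phi\in\mathcal S(s)$ \emph{fits} $Z\in\mathcal Z^N$ if, for all $a$,
\begin{gather}
\|T_a-\Phi^{-1}\|_{\max}\le\kappa\sqrt{\log d/b},\qquad\|T-\Phi^{-1}\|_{\max}\le\kappa\sqrt{\log d/n},\label{eq:t1}\\
|\ip{T_a}\Phi-d|\le\kappa u,\qquad|\ip T\Phi-d|\le\kappa u/N,\label{eq:t2}\\
\|T\Phi-I\|_{\max}\le\kappa\sqrt{\log d/n},\label{eq:t3}\\
\|G\|_\op\le\kappa,\qquad\|P^\circ\|_{\max}\le\kappa\sqrt{\log d/d},\label{eq:t4}\\
|\ip{P^\circ}\Phi|\le\kappa u/N,\qquad|\ip{NP_a-P}\Phi|\le\kappa u.\label{eq:t5}
\end{gather}
We call $Z$ \emph{admissible} if some $\Phi$ fits it. The fitting matrices form a compact set, and we let $\Phi_Z$ be its lexicographically first element.

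\medskip\noindent\textbf{The rule.}
Let $\eta=1/(3+3\kappa^2)$. For admissible $Z$, define
\[
C_Z=t_Z(\Phi_Z-vJ),\qquad S_{a,Z}=C_Z^{-1}+\eta(NP_a-P),
\]
where $t_Z>0$ is determined by
\begin{equation}\label{eq:gauge}
\log\det C_Z=\log\det\Phi_Z-(6\kappa+1)vd.
\end{equation}
Since $\|J\|_\op\le\kappa$, for small $v$ the log-determinants of $\Phi_Z-vJ$ and $\Phi_Z$ differ by at most $4\kappa vd$. Consequently,
\begin{equation}\label{eq:tbounds}
\tfrac12\le e^{-(10\kappa+1)v}\le t_Z\le e^{-(2\kappa+1)v},\qquad\tfrac14I\preceq C_Z\preceq3I,\qquad\|C_Z-\Phi_Z\|_\op\lesssim v.
\end{equation}
As $\|P\|_\op\le1+\kappa^2$, we have $S_{a,Z}\succeq0$. Also $N^{-1}\sum_aS_{a,Z}=C_Z^{-1}$.

Given $X^a$, compute $Z^a$. The set $\mathcal Q_a(X^a)$ consists of the empirical distribution of $X^a$, the distribution $\mathcal N(\bm 0,I/4)$, and
\[
\mathcal N(\bm 0,S_{a,Z'})\quad\text{for every admissible $Z'$ whose $a$-th batch equals $Z^a$.}
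\]
This set is finite and depends only on $X^a$ and the seed.

\medskip
Two lemmas prepare the analysis of this rule.

\begin{lemma}[The True Matrix Fits]\label{lem:fit}
For suitable $\kappa$ and $K_0$, and every $\Theta\in\mathcal S(s)$, the following statements hold together with probability at least $1-d^{-10}$.
\begin{enumerate}
\item[(i)] The observed $Z$ lies in $\mathcal Z^N$, and $\Theta$ fits it.
\item[(ii)] The first inequalities in \eqref{eq:t1} and \eqref{eq:t2} hold for all $a$ with $(\widehat\Sigma_a,\Theta)$ in place of $(T_a,\Phi)$.
\item[(iii)] Every $\bm w$ with at most $2s$ nonzero entries satisfies $\bm w^\top T\bm w\ge\frac14\|\bm w\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|Z^a\|_F\le\|X^a\|_F+\sqrt{bd}\le3\sqrt{bd}$ except with probability exponentially small in $bd$.

Each row of $Y$ is the image under $[\Sigma^{1/2}\ \ I]$ of a vector with independent sub-Gaussian coordinates. By (F1), for fixed $A$ and with probability at least $1-2e^{-x}$,
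\[
|\ip{T_a-\Sigma}A|\lesssim\|A\|_F\sqrt{x/b}+\|A\|_\op\,x/b.
\]
The same bound holds for $\widehat\Sigma_a$, and for $T$ with $n$ in place of $b$. Take $x=20\log d$, and let $A$ range over $\bm e_j\bm e_k^\top$, $\Theta$ and $\bm e_j\bm e_k^\top\Theta$. Since $\log d\le b\le n\le d$, a union bound gives \eqref{eq:t1}--\eqref{eq:t3} and (ii).

For (iii), take $A=\bm w\bm w^\top$, where $\bm w$ ranges over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2s$. There are at most $(9d)^{2s}$ such points. With $x=20s\log d$, all $2s\times2s$ principal submatrices of $T-\Sigma$ have norm $\lesssim K_0^{-1/2}$. This is at most $1/4$ for large $K_0$.

Given $Z\in\mathcal Z^N$, the matrix $\sqrt p\,G$ has independent uniform signs, so (F2) gives $\|G\|_\op\lesssim1$. Then $\|P^\circ\|_\op\lesssim1$. Since $P_a\preceq P$ has rank $r$, we also have $\|NP_a-P\|_F\lesssim\sqrt{Nd}$. For a traceless symmetric $B$, the function $O\mapsto\ip{OBO^\top}A$ has mean zero and Lipschitz constant at most $2\min\{\|B\|_F\|A\|_\op,\|B\|_\op\|A\|_F\}$. Conditionally on $G$, (F3) with $x=20\log d$ gives
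\[
\|P^\circ\|_{\max}\lesssim\sqrt{\log d/d},\qquad|\ip{P^\circ}\Theta|\lesssim\sqrt{\log d},\qquad|\ip{NP_a-P}\Theta|\lesssim\sqrt{N\log d}.
\]
These bounds imply \eqref{eq:t4} and \eqref{eq:t5}, because $u/N\ge\log d$. The failure probabilities sum to less than $d^{-10}$.
\end{proof}

\begin{lemma}[A Wrong Completion Does Not Pay]\label{lem:ic}
For suitable $K_1$ and $K_0$, any admissible $Z$ and $Z'$ with the same $a$-th batch satisfy
\[
\ip{S_{a,Z'}}{C_Z}\le\ip{S_{a,Z}}{C_Z}.
\]
\end{lemma}

\begin{proof}
Assume $Z\ne Z'$. Let $\mathcal I$ be the set of batches on which they agree, and let $f=1-|\mathcal I|/N$. Then $1/N\le f<1$. We drop the subscript $Z$ and put $\Delta=\Phi'-\Phi$. This matrix has at most $2sd$ nonzero entries, so every matrix $A$ satisfies
\begin{equation}\label{eq:holder}
|\ip A\Delta|\le\sqrt{2sd}\,\|A\|_{\max}\|\Delta\|_F.
\end{equation}

\medskip\noindent\textbf{Step 1: the two fits are close.}

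Suppose that numbers $x_1,\dots,x_N$ have magnitude at most $\beta$ and that their mean has magnitude at most $\beta'$. Then their mean over $\mathcal I$ has magnitude at most $2\beta'+2f\beta$. This is trivial for $f\ge1/2$, and for $f<1/2$ it follows by subtracting the terms outside $\mathcal I$.

The mean $T_{\mathcal I}$ of the matrices $T_k$ over $k\in\mathcal I$ is the same for $Z$ and $Z'$. By \eqref{eq:t1}, \eqref{eq:t2} and $f\ge1/N$,
\[
\|T_{\mathcal I}-\Phi^{-1}\|_{\max}\le4\kappa\sqrt{f\log d/b},\qquad|\ip{T_{\mathcal I}}\Phi-d|\le4\kappa fu,
\]
and the same bounds hold for $\Phi'$. Inequalities \eqref{eq:strong} and \eqref{eq:holder} then give $\|\Delta\|_F^2\lesssim\sqrt{fu}\,\|\Delta\|_F$, that is,
\begin{equation}\label{eq:close}
\|\Delta\|_F^2\lesssim fu.
\end{equation}
By concavity of the log-determinant,
\begin{equation}\label{eq:logdet}
\log\det\Phi-\log\det\Phi'\le-\ip{\Phi'^{-1}}\Delta=\ip{T_{\mathcal I}-\Phi'^{-1}}\Delta-\ip{T_{\mathcal I}}\Delta\lesssim fu.
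\end{equation}

\medskip\noindent\textbf{Step 2: the gain from the misfit.}

On $\{A\succeq I/4\}$, the log-determinant is $4\sqrt d$-Lipschitz in Frobenius norm, and its Hessian has norm at most $16$. By \eqref{eq:gauge},
\[
|t-t'|\le|\log t-\log t'|\lesssim d^{-1/2}\big(\|\Delta\|_F+v\|J'-J\|_F\big).
\]
Hence $\|C'-C\|_F\lesssim\|\Delta\|_F+v\|J'-J\|_F$. Taylor's theorem, with \eqref{eq:gauge}, \eqref{eq:close} and \eqref{eq:logdet}, gives
\begin{equation}\label{eq:gain}
\begin{aligned}
\ip{C'^{-1}-C^{-1}}C&\le\log\det C-\log\det C'+8\|C'-C\|_F^2\\
&\lesssim fu+v^2\|J'-J\|_F^2.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: the loss from the code.}

We have
\[
\ip{P'-P}\Phi=\ip{(P')^\circ}{\Phi'}-\ip{P^\circ}\Phi-\ip{(P')^\circ}\Delta.
\]
By \eqref{eq:t4}, \eqref{eq:t5} and \eqref{eq:holder}, its magnitude is $\lesssim u/N+\sqrt{s\log d}\,\|\Delta\|_F$. This is $\lesssim fu$, because $s\log d\le u/N\le fu$.

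The $a$-th batches agree, so $P_a'=P_a$. By \eqref{eq:code} and \eqref{eq:gain}, for a universal $K_2$,
\begin{align*}
\ip{S_{a,Z'}-S_{a,Z}}C&=\ip{C'^{-1}-C^{-1}}C-\eta t\ip{P'-P}\Phi-\frac{\eta tv}2\|J'-J\|_F^2\\
&\le K_2fu-\Big(\frac{\eta v}4-K_2v^2\Big)\|J'-J\|_F^2.
\end{align*}
If $K_2v\le\eta/8$, then \eqref{eq:code} bounds the right side by $fu(K_2-\eta K_1/20)$. It suffices to take $K_1\ge20K_2/\eta$ and then $K_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In the first three steps we work on the event of Lemma~\ref{lem:fit}. There the observed $Z$ is admissible.

\medskip\noindent\textbf{Step 1: accuracy of $\Phi_Z$.}

Let $\Delta=\Phi_Z-\Theta$, with columns $\Delta_j$. Both matrices satisfy \eqref{eq:t3}, so Lemma~\ref{lem:fit}(iii) gives
\[
\tfrac14\|\Delta_j\|_2^2\le\Delta_j^\top T\Delta_j\le2\kappa\sqrt{\log d/n}\,\|\Delta_j\|_1.
\]
Since $\|\Delta_j\|_1\le\sqrt{2s}\,\|\Delta_j\|_2$, we obtain
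\begin{equation}\label{eq:pilot}
\|\Delta\|_F^2\lesssim\frac{sd\log d}n=\frac uN,\qquad\|\Delta\|_\op\le\max_j\|\Delta_j\|_1\lesssim s\sqrt{\frac{\log d}n}.
\end{equation}

\medskip\noindent\textbf{Step 2: the two remaining distributions.}

By \eqref{eq:t5} and $\ip{NP_a-P}J=0$, we have $\ip{S_{a,Z}}{C_Z}\ge d-\kappa u$. For small $u/d$, this exceeds $3d/4\ge\ip{I/4}{C_Z}$.

Next, Lemma~\ref{lem:fit}, \eqref{eq:t2}, \eqref{eq:holder} and \eqref{eq:pilot} give, for a universal $K_3$,
\[
\ip{\widehat\Sigma_a}{\Phi_Z}=\ip{\widehat\Sigma_a}\Theta+\ip{\widehat\Sigma_a-T_a}\Delta+\ip{T_a}\Delta\le d+K_3u.
\]
By \eqref{eq:tbounds}, $C_Z\preceq t_Z(1+2\kappa v)\Phi_Z\preceq e^{-v}\Phi_Z$. If $K_1\ge2(K_3+\kappa)$, it follows that
\[
\ip{\widehat\Sigma_a}{C_Z}\le d-\tfrac12vd+K_3u\le d-\kappa u\le\ip{S_{a,Z}}{C_Z}.
\]

\medskip\noindent\textbf{Step 3: identification of $\hC$.}

Step 2 and Lemma~\ref{lem:ic} show that $\ell_a(C_Z)=\ip{S_{a,Z}}{C_Z}$ for every $a$. For all $C$,
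\[
\frac1N\sum_a\ell_a(C)\ge\frac1N\sum_a\ip{S_{a,Z}}C=\ip{C_Z^{-1}}C,
\]
with equality at $C_Z$. The function $-\log\det C+\ip{C_Z^{-1}}C$ is uniquely minimized at $C_Z$. Therefore $\hC=C_Z$.

\medskip\noindent\textbf{Step 4: the risk bounds.}

On the same event, $\hC$ and $\Theta$ have eigenvalues in $[1/4,3]$, so $L_\St\lesssim\|\hC-\Theta\|_F^2/d$. The high-probability bounds follow from \eqref{eq:tbounds} and \eqref{eq:pilot}.

For every data set, each $\ell_a$ is finite and $\ell_a(C)\ge\tr C/4$, so $\hC$ exists. Every offered Gaussian has a covariance of trace at most $4d$. Lemma~\ref{lem:opt} thus gives $\tr\hC\le4d$ and $\tr\hC^{-1}\le4d+\|X\|_F^2/n$. Consequently,
\[
L_\op\lesssim d^2,\qquad L_\St\le\frac{\tr(\Theta\hC^{-1})+\tr(\Sigma\hC)}d\lesssim1+\frac{\|X\|_F^2}{nd}.
\]
By the Cauchy--Schwarz inequality, the exceptional event contributes $\lesssim d^{-5}$ to either expectation. This is absorbed by the term $\log d/n$.
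\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
For large $d$, the condition $n\le d^{1-\alpha}$ implies $n\le\min\{c_0,10^{-3}\}\,d$. It also gives $\log(d/n)\ge\alpha\log d$. Since $\mathcal S(2)\subset\mathcal S(s)$, the lower bound follows from Theorem~\ref{thm:lower}.

If $b\ge K_0s\log d$, the upper bound follows from Theorem~\ref{thm:upper}. Otherwise, \eqref{eq:rate} is bounded below by a constant that depends only on $s$. In that case the rule $\mathcal Q_a=\{\mathcal N(\bm 0,I)\}$ gives $\hC=I$, and both of its losses are bounded on $\mathcal S(s)$.
\end{proof}

\end{document}
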